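\documentclass[12pt,a4paper,oneside]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumerate}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sfZ}{\mathsf{Z}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\coloneqq}
\numberwithin{equation}{section}

\title[Symmetrization without irreducibility]{Symmetrization for iterated random functions that are not irreducible}
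\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68Q32, 60J05, 60E15, 82B20}
\keywords{Coupling, Empirical risk minimization, Iterated random function, Rademacher complexity, Strong spatial mixing}

\begin{document}

\begin{abstract}
Learning rates expressed through Rademacher complexity rest on the symmetrization inequality, whose proof requires independent data. The usual extensions to Markov chains extract independent blocks from the trajectory, which is possible only for essentially irreducible chains. In this article, we establish symmetrization for large families of non-irreducible iterated random functions, with no regularity assumption on the bounded loss class. We first show that it holds whenever the trajectory can be turned into an independent copy of itself in a bounded number of steps, each of which freezes an arithmetic progression of times. This gives a learning rate for approximate empirical risk minimization in terms of the empirical Rademacher complexity of the observed trajectory. We then construct such couplings for every finite-range lattice system with strong spatial mixing in space-time, including the layers of the Ising model at all temperatures above the critical one. For linear systems with Gaussian noise on a Hilbert space, we show that symmetrization is equivalent to a controllability condition. Finally, we prove that contractivity is not enough, and that no comparison with an independent sample can give these results.
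\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Let $\sfZ$ be a Polish space of labeled examples, let $\HH$ be a hypothesis class, and let $\LL_h(z)$ be the loss of $h\in\HH$ on $z\in\sfZ$. A learner observes $Z_0,\dots,Z_{n-1}$, with common law $\pi$, and looks for a hypothesis with small expected loss $\er_\pi(h)\df\pi(\LL_h)$. For independent observations, the symmetrization inequality bounds the mean of the largest gap between empirical and expected loss by twice the Rademacher complexity of $\HH$ (see \cite{MRT}). The inequality requires no regularity of the losses, and its right-hand side can be estimated from the sample. We ask whether it survives when the data come from the following model.

\begin{definition}[Iterated random function]
Let $\{\vartheta_n\}_{n\ge1}$ be i.i.d.\ with values in a measurable space $\Theta$ and independent of $Z_0$, and let $F:\sfZ\times\Theta\to\sfZ$ be measurable. The Markov chain $Z_n\df F(Z_{n-1},\vartheta_n)$, $n\ge1$, is called an iterated random function.
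\end{definition}

\noindent Every Markov chain on $\sfZ$ has such a representation (see \cite{DF} for a survey). Throughout, the chain is stationary with marginal law $\pi$. We call it \emph{singular} if, for every $j\ge1$, the law of $(Z_0,Z_j)$ is singular with respect to $\pi\otimes\pi$. A singular chain is not irreducible, and all its $\beta$-mixing coefficients equal $1$. Singularity is common when the state has infinitely many components, such as the pixels of an unbounded image: a faint correlation in each component suffices to recognize that two states come from the same trajectory.

Sandri\'c \cite{San} proposed to extend Rademacher bounds to iterated random functions without assuming irreducibility, working with contractive $F$ and uniformly Lipschitz losses. The symmetrization step there, \cite[Lemma 4.2]{San}, is taken over from the independent case, where single observations are exchanged with those of a second sample. Such exchanges do not preserve the law of a Markov chain, and the lemma fails in general (see Remark \ref{REM1}). The Lipschitz assumption also excludes the classification loss in most situations. This leaves the basic question open: \emph{can the ordinary Rademacher complexity of the trajectory control generalization, for arbitrary bounded losses, when the chain is not irreducible?}

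We show that it can, and that contraction is not the deciding property. For instance, for the recursion $Z_n=(Z_{n-1}+\vartheta_n)/2$ with infinitely many i.i.d.\ coordinates, the answer is positive if the noise is Gaussian and negative if it is uniform. The positive results come from exact couplings that pass from a trajectory to an independent one through a bounded number of other trajectories of the same chain.

\section{Main results}\label{S2}

We first fix the notation. The only assumption on the losses is the following.

\medskip
\begin{description}
\item[(A1)] The class $\HH$ is countable, and each $\LL_h:\sfZ\to[0,1]$ is Borel.
\end{description}
\medskip

\noindent Countability serves only to make suprema measurable. Put $\hat\er_n(h)\df\frac1n\sum_{t<n}\LL_h(Z_t)$, $\mathrm{opt}_\pi(\HH)\df\inf_h\er_\pi(h)$ and
$$\Delta_n^\pm\df\sup_{h\in\HH}\pm\bigl(\hat\er_n(h)-\er_\pi(h)\bigr).$$
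An $\varepsilon$-approximate empirical risk minimizer ($\varepsilon$-ERM) is any $\hat h\in\HH$ with $\hat\er_n(\hat h)\le\inf_h\hat\er_n(h)+\varepsilon$. Let $\{\sigma_t\}$ be independent uniform signs, independent of the chain. For an integer $L\ge1$, define
$$\hat\RR_n^L\df\sum_{a=0}^{L-1}\Ex^\sigma\Bigl[\sup_{h\in\HH}\frac1n\sum_{t<n,\ t\equiv a\bmod L}\sigma_t\LL_h(Z_t)\Bigr].$$
Then $\hat\RR_n\df\hat\RR^1_n$ is the usual empirical Rademacher complexity of the trajectory, and we write $\RR_n\df\Ex\hat\RR_n$. By Jensen's inequality, $\hat\RR_n^L\le L\hat\RR_n$.

We call the chain \emph{$(k,L)$-linked}, for integers $k\ge1$ and $L\ge2$, if it satisfies the following assumption, and \emph{linked} if it does so for some $k$ and $L$.

\medskip
\begin{description}
\item[(A2)] For every $n$, there are residues $s_1,\dots,s_k$ and a coupling $(Z^0,\dots,Z^k)$ of $k+1$ copies of $(Z_0,\dots,Z_{n-1})$ such that $Z^0$ and $Z^k$ are independent and, for $1\le j\le k$,
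$$Z^{j-1}_t=Z^j_t\quad\text{a.s.}\qquad\text{whenever } t\equiv s_j \bmod L.$$
\end{description}
\medskip

\noindent The sequence $Z^0,\dots,Z^k$ is not required to be Markov in $j$. This freedom is what allows independence to be reached exactly.

\begin{theorem}\label{TM1}
Assume (A1) and (A2). Then, for every $n$,
$$\Ex\Delta_n^\pm\le4k\,\Ex\hat\RR_n^L\le4kL\,\RR_n.$$
Furthermore, for every $\varepsilon>0$, with probability at least $1-\E^{-\varepsilon^2n/(200k^4L)}$, every $\varepsilon$-ERM $\hat h$ satisfies
$$\er_\pi(\hat h)\le\mathrm{opt}_\pi(\HH)+8k\hat\RR_n^L+2\varepsilon.$$
\end{theorem}

\noindent There is no logarithmic loss and no mixing remainder. For example, a binary loss class of Vapnik-Chervonenkis dimension $V$ has $\hat\RR_n^L\le C\sqrt{LV/n}$ with a universal $C$, by the classical bound applied to each residue class. Labels that are a measurable function of the state can be absorbed into $\LL_h$. Independent label noise costs at most one further step in (A2), since an i.i.d.\ sequence is refreshed by any two steps with different residues.

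Our main result verifies (A2) for nonlinear systems with infinitely many interacting components. Let $\sfZ=\mathsf A^{\Z^d}$ with $\mathsf A$ finite, and extend the chain to all times $t\in\Z$. Consider the space-time field $\xi_{(t,x)}\df Z_t(x)$ on $\Z^D$, where $D\df d+1$ and distances are taken in the maximum norm. We impose the following assumptions.

\medskip
\begin{description}
\item[(A3)] Every configuration on a finite set has positive probability. There is $r\ge1$ such that, for each finite $\Lambda\subset\Z^D$, the conditional law of $\xi_\Lambda$ given the other values depends only on those within distance $r$ of $\Lambda$.
\item[(A4)] There are $C,c>0$ such that, for all sites $u\ne v$, all $a,b\in\mathsf A$ and every configuration $\tau$ on a finite set not containing $u$ or $v$,
$$\left|\log\frac{\Prob(\xi_u=a,\xi_v=b\,|\,\tau)}{\Prob(\xi_u=a\,|\,\tau)\,\Prob(\xi_v=b\,|\,\tau)}\right|\le C\E^{-c|u-v|}.$$
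\end{description}
\medskip

\noindent Assumption (A4) is a standard form of strong spatial mixing. It concerns pairs of single sites and imposes no smallness on the interaction.

\begin{theorem}\label{TM2}
Assume (A3) and (A4). Then the chain is $(k,L)$-linked, with $k$ and $L$ depending only on $d$, $r$, $C$ and $c$. In particular, Theorem \ref{TM1} holds for every class satisfying (A1).
\end{theorem}

\noindent If the field is also invariant under spatial shifts, then (A4) makes both $\pi\otimes\pi$ and the law of $(Z_0,Z_j)$ ergodic under these shifts. The chain is therefore singular unless $Z_0$ and $Z_j$ are exactly independent for some $j$.

For linear systems we obtain a complete answer. Let $\sfZ$ be a separable Hilbert space and $F(z,\theta)=Az+\theta$, where $\lVert A\rVert<1$ and $\vartheta_1$ is centered Gaussian with covariance operator $Q$. Put $Q_r\df\sum_{j<r}A^jQA^{*j}$ for $1\le r\le\infty$, so that $\pi$ is centered Gaussian with covariance $Q_\infty$.

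\begin{theorem}\label{TM3}
For this chain, the following are equivalent:
\begin{enumerate}[(i)]
\item $Q_\infty\le cQ_r$ for some finite $c$ and $r$;
\item the chain is linked;
\item there is $K<\infty$ such that $\Ex\Delta_n^\pm\le K\RR_n$ for all $n$ and all classes satisfying (A1);
\item for every class satisfying (A1), $\RR_n\to0$ implies $\Ex\Delta_n^\pm\to0$.
\end{enumerate}
More precisely, if $A^qQ_\infty A^{*q}\le Q_\infty/16$, then the chain is $(3,2q)$-linked.
\end{theorem}

\noindent Condition (i) is a controllability condition: whatever the noise can reach in infinite time, it can reach in $r$ steps with comparable energy.

Some controllability is necessary for every chain. We call the chain \emph{confined} if there is a Borel set $E\subseteq\sfZ^2$ with $\Prob((Z_0,Z_1)\in E)=1$ such that, for $\pi$-a.e.\ $z$, the points reachable from $z$ by finite directed paths in $E$, including $z$ itself, form a $\pi$-null set. We call a class satisfying (A1) \emph{bad} if, for every $n$, almost surely $\Delta_n^-=1$ and every $\varepsilon$-ERM $\hat h$ with $\varepsilon<1/2$ has $\er_\pi(\hat h)\ge\mathrm{opt}_\pi(\HH)+1/4$.

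\begin{theorem}\label{TM4}
\begin{enumerate}[(i)]
\item If the chain is confined, there is a bad class with $\RR_n\to0$.
\item If the chain is singular, there is a bad class whose Rademacher complexity with respect to an i.i.d.\ sample from $\pi$ tends to $0$.
\end{enumerate}
\end{theorem}

\noindent By part (ii), for singular chains Theorem \ref{TM1} becomes false if the complexity is computed on an independent sample. It cannot, therefore, be obtained by a reduction to such a sample.

We now illustrate the results, beginning with two lattice models.

\begin{example}\label{EX1}
Let $\xi$ be the nearest-neighbor ferromagnetic Ising model on $\Z^{d+1}$, $d\ge1$, with zero field and inverse temperature $0<\beta<\beta_c$. Its layers $Z_t=\xi_{(t,\cdot)}$ form a stationary Markov chain \cite{Gol}, which is singular since all spins are positively correlated. Assumption (A3) is clear. Under arbitrary external fields, and hence under any conditioning $\tau$, the covariance of two spins is nonnegative and at most its value at zero field \cite{DSS}. The latter decays exponentially for $\beta<\beta_c$ \cite{ABF}. Since single-site conditional probabilities are bounded away from $0$, (A4) follows. Thus Theorem \ref{TM1} holds throughout the high-temperature phase.\qed
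\end{example}

\begin{example}\label{EX2}
Let $\sfZ=\{-1,1\}^{\Z^d}$ be the space of binary images. Given $Z_t$, let the pixels $Z_{t+1}(x)$ be independent with means $\gamma g_x(Z_t)$. Here $0<\gamma<1$, and $g_x$ is an arbitrary $[-1,1]$-valued function of the pixels in $x+N$, for a fixed finite set $N$. The stationary space-time law is a Gibbs measure with interaction terms $-\log(1+\gamma Z_{t+1}(x)g_x(Z_t))$ \cite{GKLM}. If $|N|(|N|+1)\operatorname{artanh}\gamma<1$, it satisfies Dobrushin's condition \cite[Proposition 8.8]{Geo}. This condition is stable under conditioning and gives exponential decay of covariances \cite[Chapter 8]{Geo}, so (A3) and (A4) hold.\qed
\end{example}

The next two examples show that contraction does not decide the question.

\begin{example}\label{EX3}
In Theorem \ref{TM3}, take $A=\ell\,\mathrm{Id}$ with $0<\ell<1$. The chain is $(3,2q)$-linked with $q=\lceil\log4/(1-\ell)\rceil$. Hence Vapnik-Chervonenkis classes are learned at rate $\sqrt{V/((1-\ell)n)}$, with a universal constant, in every dimension. If $Q$ has infinite rank, the law of large numbers over its eigendirections shows that the chain is singular.

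Now let $\sfZ=[0,1]^{\mathbb N}$ and $F(z,\theta)=(z+\theta)/2$, where $\vartheta_1$ has i.i.d.\ uniform coordinates. The points reachable from $z$ in $j$ steps form a product of intervals of length $1-2^{-j}$. The coordinates of $\pi$ are i.i.d.\ with full support, so this product is $\pi$-null. The chain is confined, and Theorem \ref{TM4}(i) applies.\qed
\end{example}

\begin{example}\label{EX4}
If $\Theta$ is countable and $\pi$ has no atoms, the chain is confined, since only countably many points are reachable from each state. This covers the finite families of affine contractions used to generate fractal images in \cite{DF,San}. For these chains, no Rademacher bound holds without restrictions on the losses.\qed
\end{example}

\begin{remark}\label{REM1}
The constant in the symmetrization inequality must depend on the chain. Let a chain on $\{0,1\}$ keep its state with probability $\ell<1$ and otherwise toss a fair coin, and take the two losses $z$ and $1-z$. The assumptions of \cite{San} hold and $\RR_n\le1/(2\sqrt n)$, whereas $\Ex\Delta_n^\pm\to1/2$ as $\ell\uparrow1$.

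We also point out what is not proved here. The constant $k$ in Theorem \ref{TM2} is very large. The classes in Theorem \ref{TM4} are not uniformly Lipschitz, so that theorem says nothing about Lipschitz losses. We do not characterize symmetrization for all chains. In particular, nonlinear contractions with additive Gaussian noise in infinite dimensions remain open.
\end{remark}

\section{Literature review}\label{S3}

Uniform laws of large numbers for dependent data are usually obtained by comparison with independent blocks. For $\beta$-mixing processes this was done in \cite{ND} and \cite{Yu}, and Rademacher bounds were derived in \cite{MR}. For Markov chains with an atom, \cite{BP} uses regeneration blocks instead. Another line of work replaces mixing by Dobrushin's condition or related conditions on the joint law of the sample; see \cite{DDDJ} and the recent preprint \cite{Dob}. There, the influence of one whole observation on another must be small in total variation. None of these approaches applies to singular chains. In Example \ref{EX2}, by contrast, Dobrushin's condition is imposed only on individual pixels.

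Without mixing, the known results restrict the class or change the complexity measure. Vapnik-Chervonenkis classes satisfy the uniform law of large numbers along every ergodic process \cite{AN}, but no rate follows. For chains that contract in Wasserstein distance, rates over Lipschitz and smoother classes are given in \cite{Klo} and \cite{Rie}, and \cite{San} belongs to this setting. Sequential Rademacher complexity applies to arbitrary processes, but it does not vanish even for thresholds on the line (see \cite{DT}). The closest precursor of Theorem \ref{TM4} is \cite{Nob}, which shows that the characterizations of the Glivenko-Cantelli property for independent data fail for general ergodic processes. To our knowledge, Theorems \ref{TM1}--\ref{TM3} give the first symmetrization inequalities for singular chains that hold for all bounded losses.

Several known ideas enter the proofs. Telescoping along a path from a random vector to an independent copy underlies the Maurey-Pisier proof of Gaussian concentration \cite{Pis}, and a version with finitely many steps appears in \cite{KKO}. The induction in Lemma \ref{LEM4} follows the derivation of analyticity from mixing by Dobrushin and Shlosman \cite{DS}. The recursion in the proof of Theorem \ref{TM2} is modeled on the two-block recursions used for entropy factorization \cite{Ces,CP}. Those inequalities concern real-valued functions and do not control a supremum over an arbitrary class. The new ingredient is the exact coupling of Lemma \ref{LEM3}.

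\section{Proof of Theorem \ref{TM1}}\label{S4}

Fix $n$, write $Z=(Z_0,\dots,Z_{n-1})$, and let $\mathcal G_s$ be generated by the $Z_t$ with $t<n$ and $t\equiv s\bmod L$. By the Markov property, the maximal runs of remaining times carry conditionally independent data given $\mathcal G_s$. Each run has fewer than $L$ elements. The following lemma reduces any fluctuation to this conditionally independent situation.

\begin{lemma}\label{LEM1}
Assume (A2). For every bounded measurable $\phi:\sfZ^n\to\R^N$ and every convex $\Phi:\R^N\to\R$,
$$\Ex\,\Phi\bigl(\phi(Z)-\Ex\phi(Z)\bigr)\le\max_{s,\pm}\Ex\,\Phi\bigl(\pm2k(\phi(Z)-\Ex[\phi(Z)|\mathcal G_s])\bigr).$$
\end{lemma}
\begin{proof}
Since $Z^0$ and $Z^k$ are independent, Jensen's inequality bounds the left-hand side by $\Ex\,\Phi(\phi(Z^0)-\phi(Z^k))$. Write $\Ex[\phi(Z)|\mathcal G_s]=\phi_s(Z)$, where $\phi_s$ depends only on the coordinates $t\equiv s$. By (A2), $\phi_{s_j}(Z^{j-1})=\phi_{s_j}(Z^j)$ a.s. Therefore,
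$$\phi(Z^0)-\phi(Z^k)=\sum_{j=1}^k\bigl((\phi-\phi_{s_j})(Z^{j-1})-(\phi-\phi_{s_j})(Z^j)\bigr).$$
This is an average of $2k$ random vectors, each distributed as $\pm2k(\phi-\phi_s)(Z)$ for some $s$. The claim follows by convexity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TM1}]
For the first claim we may assume, by monotone convergence, that $\HH$ is finite. Apply Lemma \ref{LEM1} with $\phi(Z)=(\pm\hat\er_n(h))_{h\in\HH}$ and with $\Phi$ the largest coordinate. Split the sum over $t$ into residue classes. The class $s$ contributes nothing. For $a\not\equiv s$, the variables $Z_t$ with $t\equiv a$ are conditionally independent given $\mathcal G_s$, so the classical symmetrization inequality gives
$$\Ex\max_h\pm\sum_{t\equiv a}\bigl(\LL_h(Z_t)-\Ex[\LL_h(Z_t)|\mathcal G_s]\bigr)\le2\,\Ex\max_h\sum_{t\equiv a}\sigma_t\LL_h(Z_t).$$
The right-hand side is nonnegative for every $a$. Summing over $a$, we obtain $\Ex\Delta_n^\pm\le4k\,\Ex\hat\RR_n^L$.

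Next, let $\psi\df\Delta_n^++\Delta_n^--8k\hat\RR_n^L$, so that $\Ex\psi\le0$. Changing one observation changes $\psi$ by at most $b\df10k/n$. The squared lengths of the runs sum to at most $nL$. Hence McDiarmid's inequality, in its exponential-moment form, yields
$$\Ex\bigl[\E^{\lambda(\psi-\Ex[\psi|\mathcal G_s])}\,\big|\,\mathcal G_s\bigr]\le\E^{\lambda^2b^2nL/8},\qquad\lambda\in\R.$$
Lemma \ref{LEM1} with $\Phi(x)=\E^{\lambda x}$ now gives $\Ex\,\E^{\lambda(\psi-\Ex\psi)}\le\E^{\lambda^2k^2b^2nL/2}$. Consequently, $\Prob(\psi\ge\varepsilon)\le\E^{-\varepsilon^2n/(200k^4L)}$. Since every $\varepsilon$-ERM satisfies $\er_\pi(\hat h)\le\mathrm{opt}_\pi(\HH)+\Delta_n^++\Delta_n^-+\varepsilon$, the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{TM2}}\label{S5}

A \emph{triangle} for a pair $(X,Y)$ is a triple $(X,Y,X')$ in which $(X',Y)$ has the same law as $(X,Y)$ and $X'$ is independent of $X$. Suppose that $X$ and $Y$ are two groups of coordinates of a random vector, and that a triangle exists. Given the triangle, sample four copies of the vector independently from its conditional laws given the values
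\begin{equation}\label{FOUR}
X,\qquad(X,Y),\qquad(X',Y),\qquad X',
\end{equation}
respectively. Each copy has the correct law. Consecutive copies agree on the first group, the second group and the first group, in that order. The first and last copies are independent.

We construct triangles from an explicit signed measure. Its positivity comes from the following lemma.

\begin{lemma}\label{LEM2}
Let $\Psi$ be holomorphic and without zeros on $\{\zeta\in\mathbb C^N:\max_i|\zeta_i|<4\}$, and suppose that $|\partial_i\Psi/\Psi|\le1/2$ there for all $i$. Then
$$\Bigl(\prod_{i=1}^N(1+s\partial_i)\Bigr)\Psi(0)\ne0,\qquad s\in[0,1].$$
In particular, if $\Psi(0)=1$ and $\Psi$ has real Taylor coefficients, this quantity is positive.
\end{lemma}
\begin{proof}
Put $g_i\df\partial_i\Psi/\Psi$, and let $\tilde\Psi$ be the restriction of $\Psi+s\partial_N\Psi=\Psi(1+sg_N)$ to $\{\zeta_N=0\}$. It has no zeros. Since $\partial_ig_N=\partial_Ng_i$, for $i<N$ we have
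$$\frac{\partial_i\tilde\Psi}{\tilde\Psi}=g_i+\lambda\,\partial_Ng_i,\qquad\text{where}\quad|\lambda|=\Bigl|\frac{s}{1+sg_N}\Bigr|\le2.$$
The Schwarz-Pick lemma states that $|f'(0)|\le1-|f(0)|^2$ if $f$ is holomorphic and bounded by $1$ on the unit disk. Applied to $w\mapsto2g_i(\zeta_1,\dots,\zeta_{N-1},4w)$, it shows that, on $\{\zeta_N=0\}$,
$$8|\partial_Ng_i|\le1-4|g_i|^2\le2(1-2|g_i|).$$
Thus $|\partial_i\tilde\Psi/\tilde\Psi|\le|g_i|+(1/2-|g_i|)=1/2$. So $\tilde\Psi$ satisfies the hypotheses with $N-1$ variables, and the first claim follows by induction. The second follows by continuity in $s$.
\end{proof}

\begin{lemma}\label{LEM3}
Let $(\xi_v)_{v\in U}$ be a finite family of random variables, each taking finitely many values. Suppose that
\begin{equation}\label{ZF}
G(\phi)\df\Ex\prod_{v\in U}\bigl(1+\phi_v(\xi_v)\bigr)\ne0
\end{equation}
for all complex functions $\phi_v$ with $\Ex\phi_v(\xi_v)=0$ and $\Ex|\phi_v(\xi_v)|\le20$. Then, for every partition $U=U_1\cup U_2$, the pair $(\xi_{U_1},\xi_{U_2})$ admits a triangle.
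\end{lemma}
\begin{proof}
Let $\nu_v$ be the law of $\xi_v$. For $a$ in its support, put $e_{v,a}\df\mathbf 1_{\{a\}}/\nu_v(a)-1$. Then
$$\nu_v(e_{v,a})=0,\qquad\nu_v(|e_{v,a}|)\le2,\qquad\sum_a\nu_v(a)e_{v,a}=0.$$
Regard $G$ as a function of centered $\phi_v$, and write $\phi=(\alpha,\beta)$ according to the partition. Define, near the origin,
$$\Psi(\alpha,\beta,\alpha')\df\frac{G(\alpha,\beta)\,G(\alpha',\beta)}{G(0,\beta)}.$$
The variables of $\Psi$ are indexed by the disjoint union $I$ of $U_1$, $U_2$ and a second copy of $U_1$. Let $D_{i,a}$ be the derivative in the $i$-th variable in the direction $e_{i,a}$. For a configuration $(a_i)_{i\in I}$, set
$$p\bigl((a_i)_{i\in I}\bigr)\df\Bigl(\prod_{i\in I}\nu_i(a_i)(1+D_{i,a_i})\Bigr)\Psi(0).$$

We first compute the marginals of $p$. Since $\sum_a\nu_i(a)D_{i,a}=0$, summing over $a_i$ deletes the $i$-th factor, which amounts to setting the $i$-th variable of $\Psi$ to zero. Moreover,
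$$\Psi(\alpha,\beta,0)=G(\alpha,\beta),\quad\Psi(0,\beta,\alpha')=G(\alpha',\beta),\quad\Psi(\alpha,0,\alpha')=G(\alpha,0)G(\alpha',0).$$
As $G$ is affine in each variable,
$$\Bigl(\prod_{v\in U}\nu_v(a_v)(1+D_{v,a_v})\Bigr)G(0)=G\bigl((e_{v,a_v})_v\bigr)\prod_{v\in U}\nu_v(a_v)=\Prob(\xi_v=a_v,\ v\in U),$$
and the same holds for subfamilies. Hence the three pair marginals of $p$ are those required of a triangle.

It remains to show that $p\ge0$. Fix $(a_i)_{i\in I}$ and substitute $\zeta_ie_{i,a_i}$, with $\zeta_i\in\mathbb C$, for the $i$-th variable. Each of the three occurrences of $G$ becomes a real polynomial that is affine in every $\zeta_i$. By \eqref{ZF}, it has no zeros in $\{\max_i|\zeta_i|\le10\}$. On $\{\max_i|\zeta_i|<4\}$, its logarithmic derivative in $\zeta_i$ is therefore either $0$ or $1/(\zeta_i-w)$ with $|w|>10$, and so has modulus at most $1/6$. Thus Lemma \ref{LEM2} applies to $\Psi$ with $s=1$, and $p>0$.
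\end{proof}

We next verify \eqref{ZF} for well-separated sites. Assume (A3) and (A4). Let $S$ and $B$ be disjoint finite sets, and let $\tau$ be a configuration on a third finite set disjoint from both. Revealing the sites of $S$ and $B$ one at a time and applying (A4) to each pair, we obtain
\begin{equation}\label{MIX}
\left|\log\frac{\Prob(\xi_S=\omega\,|\,\xi_B=\omega',\tau)}{\Prob(\xi_S=\omega\,|\,\tau)}\right|\le C|S||B|\E^{-c\,\mathrm{dist}(S,B)}
\end{equation}
for all $\omega$ and $\omega'$. Fix a cube $\Lambda$, and let $\bar\Lambda$ be its $r$-neighborhood. A \emph{pinning} is a configuration $\tau$ on a subset of $\bar\Lambda$ that contains $\bar\Lambda\setminus\Lambda$. The other sites of $\Lambda$ are called \emph{free}, and $\Prob^\tau$ denotes the conditional law. By (A3), if the free sites split into sets at mutual distance greater than $r$, these sets are independent under $\Prob^\tau$. The law of each depends only on the values of $\tau$ within distance $r$ of it.

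\begin{lemma}\label{LEM4}
There is an integer $m$, depending only on $D$, $r$, $C$ and $c$, with the following property. For every pinning $\tau_0$ and every set $U$ of free sites at mutual distances greater than $2m$, the family $(\xi_v)_{v\in U}$ satisfies the hypothesis of Lemma \ref{LEM3} under $\Prob^{\tau_0}$.
\end{lemma}
\begin{proof}
Let $m\ge2r$, and let $\phi_v$ be as in Lemma \ref{LEM3}. Let $S_v$ be the set of free sites $u$ with $m/2<|u-v|\le m$. Given the values on all the sets $S_v$, the variables $\xi_v$ are independent, and the law of $\xi_v$ depends only on $\xi_{S_v}$. Hence
$$G(\phi)=\Ex^{\tau_0}\prod_{v\in U}\psi_v,\qquad\text{where}\quad\psi_v\df1+\Ex^{\tau_0}[\phi_v(\xi_v)\,|\,\xi_{S_v}].$$
By \eqref{MIX},
$$|\psi_v-1|\le\delta_m\df20\bigl(\exp(C(2m+1)^D\E^{-cm/2})-1\bigr),$$
and $\delta_m\to0$ as $m\to\infty$.

Keep the functions $\psi_v$ fixed, and put $H(\tau)\df\Ex^\tau\prod_v\psi_v$ for pinnings $\tau$ that extend $\tau_0$. Define $\eta\in(0,1)$ by $(1+\eta)^{4^D}=3/2$. For large $m$, we prove the following two statements by induction on the number of free sites of $\tau$:
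\begin{enumerate}[(a)]
\item $H(\tau)\ne0$;
\item $|H(\tau')/H(\tau)-1|\le\eta$ if $\tau'$ has the same domain as $\tau$ and agrees with it outside a ball of radius $m$.
\end{enumerate}
Statement (a) for $\tau=\tau_0$ is the assertion of the lemma.

If no site is free, (a) holds because $\delta_m<1$. Otherwise, pin one further site. Then $H(\tau)$ is an average of the numbers $H(\tau,a)$, $a\in\mathsf A$. By induction, they all lie within $\eta|H(\tau,a_0)|$ of $H(\tau,a_0)\ne0$, for any fixed $a_0$. This proves (a).

To prove (b), let $o$ be the center of the ball, and let $S$ be the set of free sites $u$ with $2m<|u-o|\le4m$. At most $3^D$ points $v\in U$ satisfy $|v-o|\le3m$, and their functions $\psi_v$ involve only sites within distance $4m$ of $o$. The other $\psi_v$ involve only sites farther than $2m$ from $o$. Thus, for each configuration $\omega$ on $S$, the Markov property gives
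$$H(\tau,\omega)=J(\tau,\omega)O(\omega),\qquad H(\tau',\omega)=J(\tau',\omega)O(\omega),$$
with the same outer factor $O(\omega)$, and with inner factors satisfying $|J-1|\le(1+\delta_m)^{3^D}-1$. Applying \eqref{MIX} twice, with $B$ the set on which $\tau$ and $\tau'$ differ, we also have
$$\left|\log\frac{\Prob^{\tau'}(\xi_S=\omega)}{\Prob^\tau(\xi_S=\omega)}\right|\le2C(8m+1)^D(2m+1)^D\E^{-cm}.$$
Therefore, once $m$ is large in terms of $D$, $r$, $C$ and $c$,
$$H(\tau')=\sum_\omega(1+\epsilon_\omega)\,\Prob^\tau(\xi_S=\omega)H(\tau,\omega),\qquad|\epsilon_\omega|\le\eta/3.$$
Fix $\omega_0$ and put $H_0\df H(\tau,\omega_0)$. We claim that $|H(\tau,\omega)-H_0|\le|H_0|/2$ for all $\omega$. This is trivial if $S$ is empty. Otherwise, $S$ is covered by $4^D$ balls of radius $m$, and the claim follows by changing $\omega_0$ into $\omega$ one ball at a time and using the induction hypothesis (b). Consequently, $|H(\tau)|\ge|H_0|/2$ and $|H(\tau')-H(\tau)|\le\eta|H_0|/2$, which proves (b).
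\end{proof}

We can now prove Theorem \ref{TM2}.

\begin{proof}[Proof of Theorem \ref{TM2}]
Let $m$ be as in Lemma \ref{LEM4} and put $L\df4m+2$. Color each site by its class in the torus $\mathbb T\df(\Z/L\Z)^D$. Fix a cube $\Lambda$ and a configuration on $\bar\Lambda\setminus\Lambda$, and let $\mu_\Lambda$ be the corresponding conditional law on $\Lambda$.

Consider couplings of two copies of $\mu_\Lambda$. Call such a coupling a \emph{step} if the two configurations a.s.\ agree at all sites whose time coordinate lies in some fixed residue class modulo $L$. Say that a coupling has \emph{length} at most $k$ if it is the law of $(\xi^0,\xi^k)$ for a sequence $\xi^0,\dots,\xi^k$ whose consecutive pairs are steps. Length satisfies the triangle inequality for three jointly defined configurations, because the intermediate configurations can be sampled conditionally on their endpoints.

We claim that, for every $T\subseteq\mathbb T$, every coupling that agrees at all sites with color outside $T$ has length at most $6^{|T|}$. We use induction on $|T|$.

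Suppose first that any two colors in $T$ are within distance $2m$ in $\mathbb T$. Then the time coordinates of these colors occupy at most $4m+1<L$ residues, so the coupling is itself a step.

Otherwise, choose $a,b\in T$ at distance greater than $2m$. Condition on the values at the sites with color outside $T$; together with the boundary values they form a pinning $\tau_0$. Let $X$ and $Y$ be the configurations on the sites of color $a$ and $b$, respectively. These sites are at mutual distances greater than $2m$. By Lemmas \ref{LEM3} and \ref{LEM4}, the pair $(X,Y)$ admits a triangle under $\Prob^{\tau_0}$. Construction \eqref{FOUR} then produces four copies of $\mu_\Lambda$ whose consecutive pairs agree outside $T\setminus\{a\}$, $T\setminus\{b\}$ and $T\setminus\{a\}$, respectively. The first and last copies are conditionally independent given $\tau_0$. By induction, this conditionally independent coupling has length at most $3\cdot6^{|T|-1}$. For an arbitrary coupling that agrees outside $T$, insert a third configuration that has the same values outside $T$ and is conditionally independent of the pair given these values. The triangle inequality gives length at most $6^{|T|}$, as claimed.

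Taking $T=\mathbb T$, we see that the independent coupling has length at most $k\df6^{L^D}$. Finally, let $\Lambda$ increase to $\Z^D$ through centered cubes. By \eqref{MIX} with $B=\bar\Lambda\setminus\Lambda$, the finite-dimensional marginals of $\mu_\Lambda$ converge to those of $\xi$. By compactness, along a subsequence the $k$ residues are constant and the joint law of $(\xi^0,\dots,\xi^k)$ converges. Agreement at a site and independence of $\xi^0$ and $\xi^k$ both pass to the limit. Restricting the limit to the times $0,\dots,n-1$ gives (A2).
\end{proof}

\section{Proofs of Theorems \ref{TM3} and \ref{TM4}}\label{S6}

All the bad classes below have the same form. Suppose that $\mathcal F_j$, $j\ge2$, are finite families of Borel functions $f:\sfZ\to[0,1]$ such that
\begin{equation}\label{BAD}
\max_{f\in\mathcal F_j}\pi(f)\le2^{-j}\qquad\text{and}\qquad\lim_{j\to\infty}\Ex\max_{f\in\mathcal F_j}\frac1n\sum_{t<n}f(Z_t)=1\quad\text{for every }n.
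\end{equation}
Take as losses the constant $1/2$ and all the functions $1-f$ with $f\in\bigcup_j\mathcal F_j$. Then $\Ex\Delta_n^-=1$, so almost surely $\Delta_n^-=1$ and $\inf_h\hat\er_n(h)=0$. An $\varepsilon$-ERM with $\varepsilon<1/2$ therefore avoids the constant loss and has expected loss at least $3/4$, while $\mathrm{opt}_\pi(\HH)=1/2$. Hence the class is bad.

Finitely many functions contribute $O(n^{-1/2})$ to a Rademacher complexity. Consequently, the complexity of this class with respect to any sequence $\{\tilde Z_t\}$ tends to $0$ provided that
\begin{equation}\label{TAIL}
\lim_{J\to\infty}\limsup_{n\to\infty}\Ex\sup_{j\ge J,\ f\in\mathcal F_j}\frac1n\Bigl|\sum_{t<n}\sigma_tf(\tilde Z_t)\Bigr|=0.
\end{equation}

\begin{lemma}\label{LEM5}
Suppose that, for every $\epsilon>0$, there is a countable family $\mathcal F$ of Borel functions $f:\sfZ\to[0,1]$ such that
$$\sup_{f\in\mathcal F}\pi(f)\le\epsilon,\qquad\sup_{f\in\mathcal F}f=1\quad\pi\text{-a.e.},\qquad\Ex\sup_{f\in\mathcal F}\bigl(f(Z_0)-f(Z_1)\bigr)_+\le\epsilon.$$
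Then there is a bad class with $\RR_n\to0$.
\end{lemma}
\begin{proof}
In the family for $\epsilon=2^{-j}$, choose a finite subfamily $\mathcal F_j$ with $\Ex\max_{f\in\mathcal F_j}f(Z_0)\ge1-2^{-j}$. By stationarity, the expectation in \eqref{BAD} is at least $1-(n+1)2^{-j}$, so \eqref{BAD} holds.

Split $\{0,\dots,n-1\}$ into consecutive blocks $B$ of length $m$, the last possibly shorter. For any numbers $a_t\in[0,1]$, comparing each $a_t$ with the first value in its block gives
$$\Bigl|\sum_t\sigma_ta_t\Bigr|\le\sum_B\Bigl|\sum_{t\in B}\sigma_t\Bigr|+m\sum_t|a_t-a_{t+1}|.$$
In addition, $\sum_t|a_t-a_{t+1}|\le1+2\sum_t(a_t-a_{t+1})_+$. Taking $a_t=f(Z_t)$, we find that the upper limit in \eqref{TAIL}, for $\tilde Z_t=Z_t$, is at most $m^{-1/2}+2m\sum_{j\ge J}2^{-j}$. Let first $J$ and then $m$ tend to infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TM3}]
Put $\lVert u\rVert_\pi^2\df\langle Q_\infty u,u\rangle=\mathrm{Var}\langle u,Z_0\rangle$, and note that
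\begin{equation}\label{GRAM}
\lVert A^{*j}u\rVert_\pi^2=\lVert u\rVert_\pi^2-\langle Q_ju,u\rangle.
\end{equation}
If (i) holds, then $A^{*r}$ is a strict contraction for this seminorm. Hence, for some multiple $q$ of $r$, we have $\lVert A^{*q}u\rVert_\pi\le\lVert u\rVert_\pi/4$ for all $u$. This is the hypothesis of the last assertion, which we now prove.

Let $X$ consist of the $Z_{jq}$ with $j$ even and $jq<n$, and let $Y$ consist of those with $j$ odd. Let $x=\sum_jx_j$ and $y=\sum_jy_j$ be linear functionals of $X$ and $Y$, where the $j$-th term is a functional of $Z_{jq}$. Terms with indices $i$ and $j$ have correlation at most $4^{-|i-j|}$ in absolute value. Summing the geometric series, with norms in $\mathrm L^2(\Prob)$, we get
$$\lVert x\rVert^2\ge\frac{13}{15}\sum_j\lVert x_j\rVert^2,\qquad\lVert y\rVert^2\ge\frac{13}{15}\sum_j\lVert y_j\rVert^2,$$
$$|\Ex xy|\le\frac8{15}\Bigl(\sum_j\lVert x_j\rVert^2\Bigr)^{1/2}\Bigl(\sum_j\lVert y_j\rVert^2\Bigr)^{1/2}.$$
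Thus $|\Ex xy|\le\frac8{13}\lVert x\rVert\lVert y\rVert\le2^{-1/2}\lVert x\rVert\lVert y\rVert$. If $x'$ is another functional of $X$, then
$$2|\Ex(x+x')y|\le\tfrac12\lVert x+x'\rVert^2+\lVert y\rVert^2\le\lVert x\rVert^2+\lVert x'\rVert^2+\lVert y\rVert^2.$$
So the quadratic form $\lVert x\rVert^2+\lVert y\rVert^2+\lVert x'\rVert^2+2\Ex(x+x')y$ is nonnegative. Using it as the covariance of the coordinates in an orthonormal basis, we obtain a centered Gaussian triple $(X,Y,X')$, which is a triangle. Construction \eqref{FOUR} gives (A2) with $k=3$ and $L=2q$. In particular, (i) implies (ii).

By Theorem \ref{TM1}, (ii) implies (iii), and clearly (iii) implies (iv).

Finally, suppose that (i) fails, and fix $r\ge2$. There is $u$ with $\lVert u\rVert_\pi=1$ and $\langle Q_ru,u\rangle\le r^{-6}$. Put $g_j(z)\df\langle u,A^jz\rangle$ and
$$f_a(z)\df\max_{0\le j\le r}\bigl(j/r-r^2|g_j(z)-a|\bigr)_+,\qquad a\in\mathbb Q.$$
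Then $\sup_af_a=1$ everywhere. By \eqref{GRAM}, each $g_j(Z_0)$ is Gaussian with variance at least $63/64$, so its density is at most $1/2$. This gives $\pi(f_a)\le1/r$. Since $g_{j-1}(Z_1)=g_j(Z_0)+\langle u,A^{j-1}\vartheta_1\rangle$, for all $a$ we have
$$f_a(Z_0)-f_a(Z_1)\le\frac1r+r^2\max_{1\le j\le r}|\langle u,A^{j-1}\vartheta_1\rangle|.$$
The right-hand side has mean at most $1/r+r^2\langle Q_ru,u\rangle^{1/2}\le2/r$. As $r$ is arbitrary, Lemma \ref{LEM5} shows that (iv) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TM4}]
(i) Fix $r\ge1$, and choose a compact set $K\subseteq E$ with $\Prob((Z_0,Z_1)\in K)\ge1-1/r$. For a closed set $B$, let $K^j(B)$ be the closed set of endpoints of directed paths of length $j$ in $K$ that start in $B$, with $K^0(B)=B$. By compactness, $K^j(B)$ decreases to $K^j(\{z\})$ as $B$ shrinks through the closed balls centered at $z$. Hence $\pi$-a.e.\ $z$ is the center of a closed ball $B$ of positive radius with $\pi(\bigcup_{j<r}K^j(B))\le1/r$. By the Lindel\"of property, countably many of these balls cover $\pi$-almost all of $\sfZ$. For each of them, put
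$$f_B\df\max_{0\le j\le r}(1-j/r)\mathbf 1_{K^j(B)}.$$
Then $\pi(f_B)\le1/r$, $f_B=1$ on $B$, and $f_B(z)-f_B(z')\le1/r$ for $(z,z')\in K$. These functions satisfy the conditions of Lemma \ref{LEM5} with $\epsilon=2/r$.

(ii) If $\pi$ had an atom $z$, then by Poincar\'e recurrence the law of some $(Z_0,Z_j)$ would charge $(z,z)$, contradicting singularity. So the diagonal is $\pi\otimes\pi$-null. Hence there is a $\pi\otimes\pi$-null Borel set $N$ that a.s.\ contains $(Z_s,Z_t)$ for all $s$ and $t$.

For $j\ge2$, choose a compact set $K_j\subseteq\sfZ^j$ that contains $(Z_0,\dots,Z_{j-1})$ with probability at least $1-1/j$, and such that all pairs of coordinates of its points lie in $N$. These pairs form a compact null set. For small $\delta>0$, its open $\delta$-neighborhood $O_j$ in the maximum metric therefore satisfies $\pi\otimes\pi(O_j)\le4^{-j}$.

Cover $K_j$ by finitely many open $\delta$-balls centered in $K_j$. To each center $(z_0,\dots,z_{j-1})$, associate the union $B$ of the open $\delta$-balls around $z_0,\dots,z_{j-1}$, and let $\mathcal F_j$ consist of the functions $\mathbf 1_B$. Since $B\times B\subseteq O_j$, we have $\pi(B)\le2^{-j}$. For $j\ge n$, with probability at least $1-1/j$, one of these sets contains $Z_0,\dots,Z_{n-1}$. Thus \eqref{BAD} holds.

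Now let $\{\tilde Z_t\}$ be i.i.d.\ with law $\pi$. For $j\ge J$ and $f\in\mathcal F_j$,
$$\Bigl(\frac1n\sum_{t<n}\sigma_tf(\tilde Z_t)\Bigr)^2\le\frac1{n^2}\sum_{s,t<n}\mathbf 1\Bigl\{(\tilde Z_s,\tilde Z_t)\in\bigcup_{i\ge J}O_i\Bigr\}.$$
The right-hand side does not depend on $f$ or $j$, and its mean is at most $1/n+\sum_{i\ge J}4^{-i}$. This proves \eqref{TAIL} and completes the proof.
\end{proof}

\end{document}
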